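# Lossless Credal Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credal two-sample test compares two convex hulls of distributions using samples from the sources that generate them. The mixture weights are nuisance parameters, and the existing permutation method controls its level, asymptotically, by spending all but a vanishing fraction of the data on estimating them. We show that these proportions can be reversed. Given *any* two-sample test that takes $m$ observations per side, and any $\varepsilon>0$, we construct a credal test that takes about $(2+6\varepsilon)m$ observations from all sources combined. It keeps the level of the given test at every sample size, with no assumption on the sources. As $m$ grows, its power is at least $1-\varepsilon$ times the worst-case power of the given test on direct samples from slightly diluted members of the two hulls. This holds uniformly over all two-sample tests and over every set of nondegenerate sources that is compact in total variation. Nonparametric separation radii therefore carry over to credal testing with their leading constants. For tests calibrated by the wild bootstrap, a variant has Type I error exactly equal to the nominal level.

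## 1 Introduction

Data about a population often arrive from several sources, with no record of how well each source represents it. Each source describes aleatoric variation, while the unknown way of combining them is epistemic. Imprecise probability keeps every combination, and the resulting convex hull is called a *credal set* (Walley, 1991).

Suppose that a regulator holds measurements from several laboratories in each of two regions. Can any weighting of the laboratories make the regions agree? Chau et al. (2025) introduced credal two-sample testing for such questions. They estimate the weights from $n_e$ observations per source, resample the remaining $n_t$ with those weights, and run a kernel permutation test. The test can detect the error in the estimated weights, so their guarantee requires $n_t/n_e\to0$. With their recommended split, only about $n^{3/4}$ of $n$ observations reach the test.

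Is this loss a price of ignorance, or only a price of the method?

**Our contributions.** We show that for nondegenerate sources the first-order price of ignorance is zero, whichever two-sample test the analyst prefers.

1. We give a reduction from credal testing to two-sample testing that treats the two-sample test as a black box. It is valid at every sample size for all sources (Theorem 1).
2. The reduction passes an arbitrarily large fraction of its data to the test and asymptotically retains an arbitrarily large fraction of the oracle's power (Theorem 2). The leading term of its total sample size does not depend on the number of sources. Without nondegeneracy this is impossible (Proposition 4).
3. Wild bootstrap tests can be kept exact (Theorem 5).

The construction has two parts. *Thinning* discards a few observations so as to erase the effect of the estimated weights. An *audit* then measures, on the same data, how much the black box still reacts to those weights. The audit gives validity, and thinning makes the audit pass.

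Section 2 fixes notation and Section 3 presents the tests. Sections 4 to 6 cover related work, examples and limitations. Implementation is treated in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

Let $\mathcal X$ be a standard Borel space. We write $Pf=\int f\,dP$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the total variation norm, and $\Delta_K$ for the probability simplex in $\mathbb R^K$.

### 2.1 Credal Sets

A *configuration* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of unknown distributions, with $K=\ell+r\ge3$ fixed. The first $\ell$ have convex hull $\mathcal C_X$ and the last $r$ have convex hull $\mathcal C_Y$. A procedure may request independent observations from any source. Convergence and compactness of configurations refer to total variation.

For $v\in\mathbb R^K$ let $P_v=\sum_jv_jP_j$, and put
$$W=\{(\lambda,-\eta):\lambda\in\Delta_\ell,\ \eta\in\Delta_r\},\qquad T=\Big\{v:\sum_{j\le\ell}v_j=\sum_{j>\ell}v_j=0\Big\}.$$
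Differences of elements of $W$ lie in $T$. Let $\Pi$ be the orthogonal projection onto $T$.

The *plausibility* hypothesis $\mathcal C_X\cap\mathcal C_Y\ne\emptyset$ reads
$$H_0:\quad P_{w_0}=0\ \text{ for some }w_0\in W .$$
The *specification* hypothesis $P_1\in\mathcal C_Y$ is the case $\ell=1$.

**Definition.** A configuration is *transversal* if $P_v\neq0$ for every nonzero $v\in T$.

A transversal null has a unique $w_0$. For specification, transversality says that the generators of $\mathcal C_Y$ are linearly independent, which is Assumption 1 of Chau et al. (2025).

### 2.2 Classical Two-sample Testing

A two-sample test is a measurable map $\phi:(\mathcal X^2)^m\to[0,1]$, giving the probability of rejection on $m$ pairs. Its power function is $\beta_\phi(U,V)=(U\otimes V)^{\otimes m}\phi$. It has level $\alpha$ if $\beta_\phi(R,R)\le\alpha$ for all $R$.

We call $\phi$ a *swap test* if, on every input, its average over the $2^m$ ways of swapping coordinates within pairs equals $\alpha$. Any statistic calibrated by such swaps (the wild bootstrap), with randomisation at the threshold, gives a swap test.

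We fix two auxiliary objects, which exist on every standard Borel space.

- A measurable map $\Phi$ into the unit ball of a separable Hilbert space, such that $P\mapsto P\Phi$ is injective on probability measures. This is the feature map of a bounded characteristic kernel.
- Nested finite partitions $\mathcal A_m$, with at most $\sqrt m$ cells, that together generate the $\sigma$-field.

## 3 Lossless Credal Tests

### 3.1 Fundamental Concepts

Fix $\alpha,\varepsilon\in(0,1/2]$ and set
$$\delta=\frac{\alpha\varepsilon}5,\quad L=\frac K\varepsilon,\quad n_e=\Big\lceil\frac{\varepsilon m}K\Big\rceil,\quad N=\lceil(1+2\varepsilon)m\rceil,\quad \rho=\frac1{1+\varepsilon}.$$

**Dilution.** For $w=(\lambda,-\eta)\in W$ let
$$a(w)=(1-\varepsilon)(\lambda,0)+\frac\varepsilon K\mathbf 1,\qquad b(w)=(1-\varepsilon)(0,\eta)+\frac\varepsilon K\mathbf 1 .$$
Both mixtures receive the same small background, so $P_{a(w)}-P_{b(w)}=(1-\varepsilon)P_w$. Every source has density at most $L$ with respect to either mixture.

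**The oracle.** Fix any sequence $\omega_m\to\infty$, however slow. The algorithm does not use it. An *oracle pair* is $(P_{a(w)+v},P_{b(w)-v})$, where $w\in W$, $v\in T$, $|v|\le\omega_m/\sqrt m$, and both weight vectors lie in $\Delta_K$. Our benchmark is
$$\beta^*_m(\phi,\mathbf P)=\inf\{\beta_\phi(U,V):(U,V)\text{ is an oracle pair}\}.$$
Up to dilution and a vanishing perturbation, this is the power that $\phi$ guarantees when it receives $m$ direct observations from a member of each credal set.

**Thinning.** An error in the weights moves the resampled distributions along $K-2$ score functions. We estimate these functions and then discard observations, with slightly unequal probabilities, so that their sum is replaced by fresh Gaussian noise. The retention probabilities use the link
$$p(t)=\rho\Big(1+\frac\varepsilon2\tanh\frac{2t}\varepsilon\Big).$$
It is bounded away from $0$ and $1$ and satisfies $p(t)=\rho(1+t)+O(|t|^3)$.

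**Auditing.** The scores need not be learnt well at a given sample size, so validity requires a separate argument. We hide the order within every pair and then reveal the orders one at a time. Each step changes the conditional probability of rejection, and we credit that change to the source of the pair's second observation. These credits give an exact formula for the distortion caused by incorrect weights (Lemma 6).

---

**Algorithm 1: `lossless_credal_test`**

**Require:** a two-sample test $\phi$ on $m$ pairs, its level $\alpha$, and $\varepsilon$.

1. **Learn the scores.** Draw a pilot of $n_e$ observations per source, with empirical measures $\tilde P_j$. Let $\tilde w$ minimise $\|\tilde P_w\Phi\|$ over $W$ and put $\tilde\pi=\tilde P_{a(\tilde w)}$. On each cell $A\in\mathcal A_m$ set $s_j=\tilde P_j(A)/\tilde\pi(A)$, with $0/0=0$. Define
$$f=\Pi s,\qquad g(x,y)=f(x)-f(y),\qquad \tilde\Sigma=2\tilde\pi(ff^\top)+m^{-1}I\ \text{ on }T.$$
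Note that $|f|\le\sum_js_j\le L$.

2. **Align.** Draw a second pilot of the same size, with empirical measures $\hat P_j$. With $\Psi=(\Phi,f/L)$, let
$$\hat W=\{w\in W:\|\hat P_w\Psi\|^2\le4/(\delta n_e)\}.$$
If $\hat W$ is empty, return "reject". Otherwise let $\hat w$ be its element of least norm, and put $a=a(\hat w)$ and $b=b(\hat w)$.

3. **Draw.** Generate $N$ independent pairs $Z_i=(X_i,Y_i)\sim\mu:=P_a\otimes P_b$, by choosing sources at random and taking fresh observations. Record the source $J_i$ of $Y_i$.

4. **Thin and test.** Let $S=N^{-1/2}\sum_ig(Z_i)$. Draw $\xi\sim\mathcal N(0,\tilde\Sigma)$ and put $u=\tilde\Sigma^{-1}(\xi-S)$. Keep each $Z_i$ independently with probability $p(u^\top g(Z_i)/\sqrt N)$. Run $\phi$ on $m$ kept pairs, drawn at random without replacement. If fewer than $m$ are kept, this step does not reject.

5. **Audit.** Let $F(Z_1,\dots,Z_N)$ be the probability that Step 4 rejects, given the data. Let $Z_i'$ be $Z_i$, swapped or not by an independent fair coin. With $\mathbb E'$ the average over these coins, define
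$$M_t=\mathbb E'F(Z_1,\dots,Z_t,Z'_{t+1},\dots,Z'_N),\qquad B_t(v)=\sum_{i\le t}(M_i-M_{i-1})\frac{v_{J_i}}{b_{J_i}}.$$
Let $G$ be the probability, given the data, that $\phi$ rejects on $m$ of the $Z_i'$ drawn without replacement. Let $\kappa=\max_{w\in\hat W}\max_j|w_j-\hat w_j|/b_j$. The audit passes if
   - (A1) $\kappa+\sqrt m\,\kappa^2\le\delta$,
   - (A2) $M_0\le G+\delta$, and
   - (A3) $B_t(w-\hat w)\le\delta$ for all $t\le N$ and $w\in\hat W$.

6. If Step 4 rejected and the audit passed, return "reject" with probability $1-\varepsilon$. In all other cases return "fail to reject".

---

The algorithm takes at most $(2+6\varepsilon)m+2K+2$ observations in total. We write $\operatorname{Rej}_m(\phi,\mathbf P)$ for its probability of rejection.

### 3.2 Credal Specification and Plausibility Hypotheses

**Theorem 1 (validity).** *If $\phi$ has level $\alpha$, then $\operatorname{Rej}_m(\phi,\mathbf P)\le\alpha$ for every $m$ and every configuration satisfying $H_0$.*

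The sources may be linearly dependent, and the true weights may be non-unique or lie on the boundary. The test $\phi$ need not be smooth or stable. Our main result is that this protection is asymptotically almost free.

**Theorem 2 (no loss).** *Let $\mathcal K$ be a compact set of configurations in which every null configuration is transversal. Then*
$$\liminf_{m\to\infty}\ \inf_{\phi}\ \inf_{\mathbf P\in\mathcal K}\ \big[\operatorname{Rej}_m(\phi,\mathbf P)-(1-\varepsilon)\beta_m^*(\phi,\mathbf P)\big]\ \ge\ 0,$$
*where $\phi$ ranges over all two-sample tests on $m$ pairs. Moreover, $\inf_\phi\operatorname{Rej}_m(\phi,\mathbf P)\to1$ at every fixed alternative, transversal or not.*

The algorithm does not depend on $\mathcal K$. For a given $\mathcal K$, a diagonal argument lets $\varepsilon$ tend to zero slowly. The test then takes $(2+o(1))m$ observations and has power at least $\beta_m^*-o(1)$. The alternatives may approach the null at any rate, so the theorem also covers the non-contiguous alternatives of minimax theory.

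**Corollary 3 (separation radii).** *Let $\mathcal F$ be a convex set of distributions with finite diameter in a seminorm, and let $\mathcal K\subseteq\mathcal F^K$ be as in Theorem 2. Suppose that $\phi_m$ has power at least $\beta$ at all pairs in $\mathcal F$ that are at least $\gamma_m$ apart. Then $\operatorname{Rej}_m(\phi_m,\mathbf P)\ge(1-\varepsilon)\beta-o(1)$, uniformly over those $\mathbf P\in\mathcal K$ for which*

1. *the affine hulls of $\mathcal C_X$ and $\mathcal C_Y$ are at least $\gamma_m/(1-\varepsilon)$ apart, or*
2. *$\mathcal C_X$ and $\mathcal C_Y$ are at least $\gamma_m/(1-\varepsilon)^2$ apart, provided that $\sqrt m\gamma_m\to\infty$.*

Transversality cannot be dropped from Theorem 2. Without it, the total sample size must grow in proportion to the number of sources.

**Proposition 4.** *Let $\mathcal X=\{0,1\}$, $\ell=1$ and $c=4+2\sqrt{\log(1/\alpha)}$. For $m\ge8c^2$ there are level $\alpha$ tests $\phi_m$ and a convergent sequence of configurations with $\beta^*_m\ge0.9$. At these configurations, every level $\alpha$ specification test that takes at most $n$ observations in total has power at most $\alpha+c\sqrt{2n/(rm)}$.*

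### 3.3 Credal Inclusion and Equality Hypotheses

Following Chau et al. (2025), we test $\mathcal C_X\subseteq\mathcal C_Y$ by running $\ell$ specification tests at level $\alpha/\ell$. We test equality by running both inclusion tests at level $\alpha/2$. A comparison with a single source is made by $\phi$ itself. Theorem 1 and a union bound give validity at every sample size, and Theorem 2 applies to each component test.

### 3.4 Exact Calibration

A permutation test attains its level exactly. This property can also be preserved, although the resampled pairs are not exchangeable.

**Theorem 5 (exactness).** *Let $\mathcal K$ be a compact set in which every linearly dependent configuration is a transversal null whose $w_0$ has no zero entry. There is a variant of Algorithm 1, taking at most $(2+8\varepsilon)m+4K+2$ observations, such that for swap tests $\phi$:*

1. *its probability of rejection equals $\alpha$ for every $m$ and every null configuration, whether or not it lies in $\mathcal K$;*
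2. *its power is at least $(1-\varepsilon)^2\beta_m^*(\phi,\mathbf P)-o(1)$, uniformly over $\phi$ and $\mathbf P\in\mathcal K$.*

Some further condition on $\mathcal K$ is unavoidable here. If $\ell=1$ and $P_1=\sum_j\eta_jP_{1+j}$, the probability of rejection is a polynomial in $\eta$. If it equals $\alpha$ on $\Delta_r$, it also equals $\alpha$ when some weights are negative. Exact tests therefore cannot detect such alternatives, whereas Algorithm 1 does.

## 4 Related Work

The hypotheses and the scheme of estimating, resampling and testing are due to Chau et al. (2025). Brück et al. (2023) and Key et al. (2021) calibrate particular kernel statistics with estimated parameters, asymptotically. For discrete distributions and two components, Aliakbarpour et al. (2019) show that mixture testing has the same order of sample complexity as closeness testing. Kania et al. (2025) determine how far a null can be enlarged without changing the testing rate. Thams et al. (2023) combine resampling with arbitrary tests under distributional shift.

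Several ingredients have classical origins. Thinning is a nonparametric form of Durbin's (1961) random substitution, and it acts like Neyman's (1959) projection onto the complement of the nuisance scores. Barber and Janson (2022) obtain approximate validity for arbitrary statistics under a parametric null by conditioning on an approximately sufficient statistic. The use of a confidence set for the nuisance parameter comes from Berger and Boos (1994).

The Doob martingale of a test appears in Koning and van Meer (2025), and Zhu and Duchi (2026) use leave-one-out certificates to prove the validity of tests of a mean. Theorem 5 uses unbiased estimates of polynomial constraints, as in Sturma et al. (2022). The polynomial obstruction noted after it is of the kind studied by McCormack (2025).

To our knowledge, the audit is new, as is a reduction that preserves both the finite-sample level and the asymptotic power of an arbitrary two-sample test.

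## 5 Examples

**Smooth densities.** Let $\mathcal F$ be a Hölder ball of densities with smoothness $s$ on $[0,1]^d$. It is convex and compact in total variation. For fixed $c>0$, let $\mathcal K$ consist of the configurations in $\mathcal F^K$ with $\|P_v\|_1\ge c|v|$ on $T$. Kim et al. (2022) give a permutation test with $L^2$ separation radius $Cm^{-2s/(4s+d)}$. Corollary 3, with $\varepsilon\to0$ slowly, gives a valid credal test with radius $(C+o(1))m^{-2s/(4s+d)}$. The leading constant depends on neither $K$ nor $c$, and any improvement of $C$ transfers automatically.

**Kernel and learnt tests.** For the maximum mean discrepancy test (Gretton et al., 2012), part 1 of Corollary 3 applies at distances of order $m^{-1/2}$. Theorems 1 and 2 apply equally when $\phi$ selects a kernel or trains a classifier on its input.

## 6 Discussion

For a fixed number of transversal sources in a compact model, credal testing is no harder to first order than two-sample testing. The vanishing test fraction of earlier work is caused by the estimated weights being visible to the test, and that effect can be removed and its removal checked.

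**Future work.** Our level guarantees hold in finite samples, but our power guarantees are asymptotic and come without a rate. For small $m$ the audit may always fail, and we have not evaluated the procedure numerically. The power theorem does not cover a growing number of sources or non-compact models, such as growing alphabets at a fixed distance. Near credal sets that share an edge, we prove only validity and consistency.

## Appendix A: Algorithms

### A.1 Data Sets of Fixed Size

Suppose that each source supplies $\lceil(1+4\varepsilon)m\rceil$ observations, and return "fail to reject" if one runs out. This cannot increase the level. Since $a_j+b_j\le1$, the demand on a source has conditional mean at most $N+2n_e\le(1+3\varepsilon)m+3$ and conditional variance at most $N$. A shortage thus has probability $O(1/m)$ uniformly, and Theorems 1 and 2 remain true.

### A.2 Time Complexity

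Each of $G,M_0,\dots,M_N$ is the mean of a random experiment that calls $\phi$ at most once. If (A1) holds, estimate each independently from
$$n_s=\lceil(8N\kappa^2+2)\delta^{-3}\log(eN)\rceil$$
runs, and replace $\delta$ by $\delta/2$ in (A2) and (A3).

Given the data, the errors $e_i$ in the $M_i$ are independent and centred, with variance at most $1/(4n_s)$. The error in $B_t(v)$ is
$$\sum_{i\le t}e_i\frac{v_{J_i}}{b_{J_i}}-\sum_{i\le t}e_{i-1}\frac{v_{J_i}}{b_{J_i}}.$$
Fix $w\in\hat W$. By the inequalities of Kolmogorov and Chebyshev, an error in $M_0-G$ or in some $B_t(w-\hat w)$ exceeds $\delta/2$ with probability at most $(8N\kappa^2+2)/(n_s\delta^2)\le\delta$. The proof of Theorem 1 uses only $w=w_0$ and has $\delta$ to spare, so that theorem still holds.

Since $n_s\to\infty$, the error in $M_0-G$ is $o_p(1)$, and the largest error in $B_t(v)$ is $o_p(\sqrt m)$ for each fixed $v$. Hence Theorem 2 also still holds. The audit makes $O(m^{3/2}\log m)$ calls to $\phi$ at worst, and $O_p(m\log m)$ calls in the setting of Theorem 2.

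## Appendix B: Proofs

A function of a pair is *symmetric* or *antisymmetric* according to its behaviour under the swap. We write $c_i=M_i-M_{i-1}$ and $\mu^s=\frac12(P_a\otimes P_b+P_b\otimes P_a)$, and we let $\|B_t\|$ be the norm of $B_t$ as a linear functional on $T$.

The following facts are immediate from the definitions. As functions of $Z_i$, the variables $G,M_0,\dots,M_{i-1}$ are symmetric and $c_i$ is antisymmetric. Also, $F$ is invariant under permutations of the $N$ pairs.

### B.1 Proof for Theorem 1

**Lemma 6 (audit identity).** *Suppose $P_{w_0}=0$. Condition on the pilots, and let $\hat w\in W$ be arbitrary. Let $\tau\le N$ be a stopping time for the filtration $\sigma(G,M_0,\dots,M_t,J_1,\dots,J_t)$, and let $E\in\sigma(G,M_0)$. Then*
$$\mathbb E[\mathbf 1_E(M_\tau-M_0)]=(1-\varepsilon)\,\mathbb E[\mathbf 1_EB_\tau(w_0-\hat w)].$$

*Proof.* Put $v=w_0-\hat w$, so that $P_b=P_a+(1-\varepsilon)P_v$. Fix $(Z_k,J_k)$ for all $k\ne i$. Then $\theta=\mathbf 1_E\mathbf 1\{\tau\ge i\}c_i$ is an antisymmetric function of $Z_i$ that does not involve $J_i$. Since $(P_a\otimes P_a)\theta=0$,
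$$\mathbb E\theta=(P_a\otimes P_b)\theta=(1-\varepsilon)(P_a\otimes P_v)\theta=(1-\varepsilon)\,\mathbb E\big[\theta\,v_{J_i}/b_{J_i}\big].$$
Average over the other pairs and labels, and sum over $i$. ∎

*Proof of Theorem 1.* Given the first pilot, $\hat P_{w_0}\Psi$ has mean zero. Since $\|\Psi\|^2\le2$ and $|w_0|^2\le2$, its second moment is at most $4/n_e$. So $w_0\notin\hat W$ with probability at most $\delta$.

Condition on pilots for which $w_0\in\hat W$ and (A1) holds. Let $v=w_0-\hat w$ and let $E$ be the event (A2). Let $\tau$ be the first $t$ with $B_t(v)>\delta$, or $N$ if there is none. Then $B_\tau(v)\le\delta+\kappa$. If the audit passes, then $E$ occurs and $M_\tau=F$. As $M_\tau\ge0$, Lemma 6 gives
$$\mathbb E[F\mathbf 1_{\rm pass}]\le\mathbb E[\mathbf 1_EM_\tau]\le\mathbb EG+2\delta+\kappa .$$

It remains to bound $\mathbb EG=(\mu^s)^{\otimes m}\phi$. Put $R=(P_a+P_b)/2$ and $D=(P_b-P_a)/2$, so that $\mu^s=R\otimes R-D\otimes D$. We have $|D|\le|P_v|/2\le\kappa P_b/2\le\kappa R$ as measures. Hence
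$$\mathrm{KL}(\mu^s\,\|\,R\otimes R)\le\chi^2(\mu^s\,\|\,R\otimes R)\le\kappa^4 .$$
Pinsker's inequality yields $\mathbb EG\le\alpha+\sqrt m\kappa^2$. By (A1), $\mathbb E[F\mathbf 1_{\rm pass}]\le\alpha+3\delta$. Altogether,
$$\operatorname{Rej}_m\le\delta+(1-\varepsilon)(\alpha+3\delta)\le\alpha-\delta.\qquad∎$$

### B.2 Proofs for Theorem 2

Throughout the auxiliary results, the test $\phi$ and the configuration $\mathbf P$ depend on $m$, and $\mathbf P$ converges to a transversal null $\mathbf P^\infty$ with weights $w_0$. Define
$$\pi=P^\infty_{a(w_0)}=P^\infty_{b(w_0)},\qquad f_\infty=\Pi\big(dP_j^\infty/d\pi\big)_{j\le K},\qquad\Sigma=2\pi(f_\infty f_\infty^\top).$$
Then $\pi f_\infty=\Pi\mathbf 1=0$, and $v^\top f_\infty=dP_v^\infty/d\pi$ for $v\in T$. In particular,
$$v^\top\Sigma v\ge2\|P^\infty_v\|_1^2,\tag{1}$$
so $\Sigma$ is positive definite on $T$. We will use the conditions
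$$\hat w\to w_0,\qquad\pi|f-f_\infty|\to0,\qquad\tilde\Sigma\to\Sigma,\qquad P_{\hat w}f=O(m^{-1/2}).\tag{R}$$

**Lemma 7 (pilots).** *The second and third conditions in (R) hold in probability. On the event $\hat W\ne\emptyset$, so do the other two, and $\operatorname{diam}\hat W=O_p(m^{-1/2})$.*

*Proof.* For nonzero $v\in T$, the measure $P^\infty_v$ is a multiple of a difference of distinct probability measures. Hence $\|P_v^\infty\Phi\|\ge c|v|$ on $T$ for some $c>0$. Both $\tilde P_j\Phi$ and $\hat P_j\Phi$ converge in probability to $P_j^\infty\Phi$. This gives $\tilde w\to w_0$, $\hat w\to w_0$ and the bound on the diameter. The bound on $P_{\hat w}f$ follows from $\hat w\in\hat W$ and $(\hat P_j-P_j)f=O_p(m^{-1/2})$.

Let $\bar s_j$ be the conditional $\pi$-expectation of $dP^\infty_j/d\pi$ given $\mathcal A_m$. Since $s_j\tilde\pi(A)=\tilde P_j(A)$ on each cell,
$$\pi|s_j-\bar s_j|\le\sum_{A\in\mathcal A_m}\Big(L|\pi(A)-\tilde\pi(A)|+|\tilde P_j(A)-P_j^\infty(A)|\Big).$$
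This sum tends to zero in probability, because $\mathbb E\sum_A|\tilde P_j(A)-P_j(A)|\le(\sqrt m/n_e)^{1/2}$. Martingale convergence gives $\bar s_j\to dP_j^\infty/d\pi$ in $L^1(\pi)$, which proves the claim about $f$. Since $f$ is bounded and constant on cells, $\tilde\Sigma\to\Sigma$ follows. ∎

Until the end of Proposition 10, we fix a deterministic sequence of pilot outcomes satisfying (R). Then $\mu$ and $\mu^s$ converge to $\pi\otimes\pi$ in total variation, and the second moment matrix of $g$ under either law tends to $\Sigma$.

For fixed $v\in T$, choose versions of $dP_v/dP_a$ and $dP_v/dP_b$ bounded by $L|v|$. They satisfy
$$dP_v/dP_a\to v^\top f_\infty\quad\text{and}\quad dP_v/dP_b\to v^\top f_\infty\quad\text{in }L^1(\pi).\tag{2}$$
Indeed, for $\sigma=dP_v/dP_b$ we have $\|\sigma\pi-P_v^\infty\|_1\le L|v|\,\|\pi-P_b\|_1+\|P_v-P_v^\infty\|_1$, and likewise for $a$. For uniformly bounded functions, convergence in $L^1(\pi\otimes\pi)$ implies convergence in mean square under any laws that tend to $\pi\otimes\pi$. We use this freely.

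Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density on $T$. The density of $u$ given the pairs is
$$q(u,S)=\det\tilde\Sigma\cdot\varphi_{\tilde\Sigma}(S+\tilde\Sigma u).$$
The next lemma shows that, from the viewpoint of the test, this random tilt acts as a fixed one.

**Lemma 8 (thinning).** *Let the pairs be i.i.d. from $\nu\in\{\mu,\mu^s\}$, and suppose $\sqrt N\nu g\to\Sigma h$ for some $h\in T$. Let $I_i$ indicate that $Z_i$ is kept. Let $\mathbb P$ be the law of $(Z_i,I_i)_{i\le N}$ in Step 4, and let $\mathbb Q_u$ be their law when $u$ is fixed. Let $\mathcal O$ be generated by the indicators, the kept pairs and the unordered discarded pairs. Then*
$$\sup_{A\in\mathcal O}|\mathbb P(A)-\mathbb Q_{-h}(A)|\to0.$$

*Proof.* Work under $\mathbb Q=\mathbb Q_{-h}$, where the $(Z_i,I_i)$ are i.i.d. Put
$$S_1=N^{-1/2}\sum_iI_ig(Z_i),\qquad S_0=N^{-1/2}\sum_i(1-I_i)g(Z_i)-\Sigma h.$$
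Expanding $p$ shows that both means tend to zero. Both variances are bounded.

We first find the conditional law of $S_0$. The variables $\bar g_i=\mathbb Q[(1-I_i)g(Z_i)\mid\mathcal O]$ are i.i.d. and bounded. The law of $(Z_i,I_i)$ tends in total variation to a swap-invariant law, and $g$ is antisymmetric, so $\mathbb Q|\bar g_i|^2\to0$. Given $\mathcal O$, the variable $S_0$ is therefore a sum of independent terms of size $O(N^{-1/2})$, shifted by a constant, with mean $o_p(1)$ and covariance $(1-\rho)\Sigma+o_p(1)$. By Lindeberg's theorem, its conditional law tends in probability to $\mathcal N(0,(1-\rho)\Sigma)$ in the bounded Lipschitz metric.

Fix $u$, and put $y=u+h$ and $L_u=d\mathbb Q_u/d\mathbb Q$. Expand $\log p$ and $\log(1-p)$ to second order and use $\rho/(1-\rho)=1/\varepsilon$. This gives
$$\log L_u=y^\top(S_1-S_0/\varepsilon)-y^\top\Sigma y/(2\varepsilon)+o_p(1).$$
Since $S+\Sigma u=S_1+S_0+\Sigma y$, we obtain $q(u,S)L_u=\Lambda_y(S_1,S_0)+o_p(1)$, where
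$$\Lambda_y(s_1,s_0)=\det\Sigma\cdot\varphi_\Sigma(s_1+s_0+\Sigma y)\,e^{y^\top(s_1-s_0/\varepsilon)-y^\top\Sigma y/(2\varepsilon)}.$$
Averaging over $s_0\sim\mathcal N(0,(1-\rho)\Sigma)$ and completing the square gives
$$\begin{aligned}\bar\Lambda_y(s_1)&=\det\Sigma\cdot\varphi_{(2-\rho)\Sigma}\big(s_1+(1-\rho)\Sigma y\big)\,e^{y^\top s_1-\rho y^\top\Sigma y/2}\\&=\det\Sigma\cdot\varphi_{(2-\rho)\Sigma}(\Sigma y-s_1).\end{aligned}$$
Thus $\int\bar\Lambda_y(s_1)\,dy=1$ for every $s_1$.

On $\mathcal O$, the density of $\mathbb P$ with respect to $\mathbb Q$ is $\int D_y\,dy$, where $D_y=\mathbb Q[q(u,S)L_u\mid\mathcal O]$. The supremum in the lemma equals
$$\mathbb Q\Big(1-\int D_y\,dy\Big)_+\le\int\mathbb Q\big(\bar\Lambda_y(S_1)-D_y\big)_+\,dy.\tag{3}$$
For fixed $y$ and bounded $s_1$, the function $\Lambda_y(s_1,\cdot)$ is uniformly bounded and Lipschitz. Since $S_1$ is tight and $\mathcal O$-measurable, the two approximations above give $(\bar\Lambda_y(S_1)-D_y)_+\to0$ in probability.

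This variable is bounded by a constant, so the integral in (3) over any ball tends to zero. The integral outside the ball is at most $\mathbb Q\int_{\rm outside}\bar\Lambda_y(S_1)\,dy$. By tightness of $S_1$, this is uniformly small when the ball is large. ∎

We next show that thinning makes $F$ insensitive to the direction $g$. Below, $C$ denotes constants that do not depend on $m$, $\phi$ or the pairs.

**Lemma 9 (insensitivity).** *For $z\in(\mathcal X^2)^N$ let $g_k=g(z_k)$, $S=N^{-1/2}\sum_kg_k$ and $V=N^{-1}\sum_kg_kg_k^\top$. There are functions $F_k(z)$, equivariant under permutations of the pairs and with $F_k$ not depending on $z_k$, such that $d_k=F-F_k$ satisfies*
$$\sum_kd_k^2\le C,\qquad\Big|\frac1{\sqrt N}\sum_kd_kg_k\Big|\le C\|V-\tilde\Sigma\|+C\,\frac{1+|S|}{\sqrt N}.$$

*Proof.* Let $\phi_u(z)$ be the probability that Step 4 rejects for a fixed $u$, so that $F=\int q(u,S)\phi_u\,du$. Let $\phi_{u,k}$ and $\phi_{u,k}+\partial_k$ be the same probability given that pair $k$ is discarded or kept, respectively. With $t_k=u^\top g_k/\sqrt N$,
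$$\phi_u-\phi_{u,k}=p(t_k)\partial_k,\qquad\nabla_u\phi_u=N^{-1/2}\sum_kp'(t_k)\partial_kg_k .$$
Bessel's inequality for the independent indicators gives $\sum_kp(t_k)(1-p(t_k))\partial_k^2\le1/4$. Hence $\sum_k\partial_k^2\le C$ and $\sum_k|\partial_k|\le C\sqrt N$.

Define $F_k=\int q(u,S-g_k/\sqrt N)\phi_{u,k}\,du$. A Taylor expansion of the Gaussian density in $L^1(du)$ gives, with $q=q(u,S)$,
$$d_k=\int q\,p(t_k)\partial_k\,du+\frac{g_k^\top\tilde\Sigma^{-1}}{\sqrt N}\int(\nabla_uq)\,\phi_{u,k}\,du+O(1/N).$$
The first bound follows from Jensen's inequality.

For the second, multiply by $g_k/\sqrt N$ and sum. Since $p(0)=p'(0)$, we have $|p(t_k)-p'(t_k)|\le C|u|/\sqrt N$. Replacing $p$ by $p'$ therefore costs $O((1+|S|)/\sqrt N)$. Replacing $\phi_{u,k}$ by $\phi_u$ costs $O(N^{-1/2})$. What remains is
$$\int q\,\nabla_u\phi_u\,du+V\tilde\Sigma^{-1}\int(\nabla_uq)\,\phi_u\,du=(V-\tilde\Sigma)\tilde\Sigma^{-1}\int(\nabla_uq)\,\phi_u\,du,$$
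by integration by parts. The last integral is bounded. ∎

**Proposition 10.** *Along any sequence of pilot outcomes satisfying (R),*

- *(a) $\mathbb EF\ge\beta^*_m(\phi,\mathbf P)-o(1)$,*
- *(b) $\mathbb E|M_0-G|\to0$, and*
- *(c) $\mathbb E\max_t\|B_t\|=o(\sqrt m)$.*

*Proof.* **(a)** Since $\mu g=(1-\varepsilon)P_{\hat w}f$, we may pass to subsequences along which $\sqrt N\mu g\to\Sigma h$. By Lemma 8, we may compute $\mathbb EF$ under $\mathbb Q_{-h}$, up to $o(1)$.

Under that law, at least $m$ pairs are kept with probability tending to one. Given the indicators, the kept pairs are i.i.d. with $\mu$-density
$$1-h^\top g/\sqrt N+O(1/N).$$
Put $v=-h/\sqrt N$. For large $m$, $(P_{a+v},P_{b-v})$ is an oracle pair, and its product has $\mu$-density
$$1-\frac1{\sqrt N}\Big(\frac{dP_h}{dP_a}(x)-\frac{dP_h}{dP_b}(y)\Big)+O(1/N).$$
By (R) and (2), the two densities differ by $o(N^{-1/2})$ in $L^2(\mu)$. Their squared Hellinger distance is thus $o(1/N)$, so their $m$-fold products are $o(1)$ apart in total variation.

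**(b)** Both $M_0$ and $G$ depend only on the unordered pairs, whose law is the same under $\mu$ and $\mu^s$. Apply Lemma 8 with $\nu=\mu^s$ and $h=0$. Given the unordered pairs, Step 4 rejects with probability $M_0$ under $\mathbb P$, and with probability $G\cdot\Pr(\mathrm{Bin}(N,\rho)\ge m)$ under $\mathbb Q_0$. The unordered pairs are $\mathcal O$-measurable and have the same law under both measures. These conditional probabilities therefore differ by $o(1)$ in $L^1$.

**(c)** As $T$ is finite-dimensional, it suffices to treat $B_t(v)$ for one fixed $v\in T$. Write $\chi_i=v_{J_i}/b_{J_i}$ and
$$n_i=N-i+1,\qquad H^i=(Z_1,\dots,Z_{i-1},Z_i',\dots,Z_N').$$
Let $\mathcal G_i$ be generated by $(Z_k,J_k)_{k\le i}$ and the multiset of the remaining unordered pairs. This is a filtration, and $B_t(v)=\sum_{i\le t}c_i\chi_i$ is adapted to it. We bound both parts of its Doob decomposition.

*The martingale part.* Since $F_i$ does not depend on pair $i$, we have $|c_i|\le\mathbb E'|d_i(H^i)|$. Exchangeability of the last $n_i$ pairs and Lemma 9 give $\mathbb Ec_i^2\le C/n_i$. By Doob's inequality,$$\mathbb E\max_t\Big|\sum_{i\le t}\big(c_i\chi_i-\mathbb E[c_i\chi_i\mid\mathcal G_{i-1}]\big)\Big|=O(\sqrt{\log N}).$$

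*The drift.* Let $\sigma=dP_v/dP_b$, so that $\mathbb E[\chi_i\mid Z_i]=\sigma(Y_i)$. Let $\vartheta=d\mu/d\mu^s\in[0,2]$, and let $e$ be the antisymmetric part of $\vartheta(x,y)\sigma(y)$. Since $\vartheta\to1$ in mean, (R) and (2) imply
$$e+\tfrac12v^\top g\to0\quad\text{in }L^1(\pi\otimes\pi).\tag{4}$$

For $A\in\mathcal G_{i-1}$, the function $\mathbf 1_Ac_i$ is antisymmetric in $Z_i$. Its integral against $\sigma\,d\mu$ thus equals its integral against $e\,d\mu^s$. In the latter we may replace $c_i$ by $M_i$, because $M_{i-1}$ is symmetric. Hence
$$\mathbb E[c_i\chi_i\mid\mathcal G_{i-1}]=\mathbb E[F(H^i)e(Z_i')\mid\mathcal G_{i-1}]=\frac1{n_i}\mathbb E\Big[\sum_{k\ge i}d_k(H^i)e(Z_k')\Bigm|\mathcal G_{i-1}\Big].$$
The last step uses exchangeability, and the fact that $F_k(H^i)e(Z_k')$ changes sign with the $k$th coin.

We now make the number of revealed pairs binomial. For $t\in(0,1)$ let $(\zeta_k,H_k)_{k\le N}$ be i.i.d., where $\zeta_k\sim\mathrm{Bernoulli}(1-t)$, and $H_k$ has law $\mu^s$ if $\zeta_k=1$ and law $\mu$ otherwise. Put
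$$\Gamma(t)=\mathbb E\Big|\sum_k\zeta_kd_k(H)e(H_k)\Big|.$$
The beta integral $1/n_i=\int_0^1\binom N{i-1}t^{i-1}(1-t)^{N-i}\,dt$ and the equivariance of the $d_k$ give
$$\sum_i\mathbb E\big|\mathbb E[c_i\chi_i\mid\mathcal G_{i-1}]\big|\le\int_0^1\frac{\Gamma(t)}{1-t}\,dt .$$
By Cauchy–Schwarz, $\Gamma(t)\le C\sqrt{N(1-t)}$. By dominated convergence, it remains to show that $\Gamma(t)=o(\sqrt N)$ for each fixed $t$.

Given $H$, the $\zeta_k$ are independent with means $\theta(H_k)$, where $\theta=(1-t)/(1-t+t\vartheta)$. The conditional variance of the sum is at most $C\sum_kd_k^2\le C$. Its conditional mean is $\sum_kd_k(H)(\theta e)(H_k)$. By (4), $\theta e+\frac{1-t}2v^\top g$ tends to zero in mean square. Another application of Cauchy–Schwarz gives
$$\Gamma(t)\le|v|\,\mathbb E\Big|\sum_kd_k(H)g(H_k)\Big|+o(\sqrt N).$$
The $H_k$ are i.i.d. with law tending to $\pi\otimes\pi$. So, evaluated at $H$, we have $\mathbb E\|V-\tilde\Sigma\|\to0$ and $\mathbb E|S|=o(\sqrt N)$. Lemma 9 completes the proof. ∎

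*Proof of Theorem 2.* If configurations converge to an alternative $\mathbf P^\infty$, then $\min_W\|P_w^\infty\Phi\|>0$. Hence $\hat W$ is empty with probability tending to one. This proves the last claim.

Suppose that the first claim fails. Then there are $c>0$ and a subsequence of tests and configurations with $\operatorname{Rej}_m\le(1-\varepsilon)\beta_m^*-c$. By compactness we may assume that the configurations converge in $\mathcal K$. By the preceding paragraph, the limit is a null, and hence transversal.

Lemma 7 provides sets of pilot outcomes, of probability at least $1-c/2$ for large $m$, on which either $\hat W$ is empty, or (R) and $\operatorname{diam}\hat W=O(m^{-1/2})$ hold with deterministic bounds. Each such set contains an outcome whose conditional probability of rejection is at most $(1-\varepsilon)\beta_m^*-c/2$. For these outcomes $\hat W\ne\emptyset$.

Along them, (A1) eventually holds, since $\kappa=O(m^{-1/2})$. By Proposition 10(b) and (c), (A2) and (A3) hold with probability tending to one. By Proposition 10(a), the conditional probability of rejection is then at least $(1-\varepsilon)\beta_m^*-o(1)$. This is a contradiction. ∎

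### B.3 Proof for Corollary 3

Both members of an oracle pair lie in $\mathcal F$, and their difference is
$$(1-\varepsilon)P_w+2P_v=(1-\varepsilon)P_{w+2v/(1-\varepsilon)}.$$
In case 1, its seminorm is at least $\gamma_m$. In case 2, choose $\omega_m=(\sqrt m\gamma_m)^{1/2}$. Since $\mathcal F$ has finite diameter, $P_v$ has seminorm $O(|v|)=o(\gamma_m)$, so the same bound holds for large $m$. In both cases $\beta_m^*\ge\beta$, and Theorem 2 applies. ∎

### B.4 Proof for Proposition 4

Let $P_1=\mathrm{Bernoulli}(\frac12+c/\sqrt m)$ and let all other sources be $\mathrm{Bernoulli}(\frac12)$. Let $\phi_m$ reject when the first sample mean exceeds the second by more than $\sqrt{\log(1/\alpha)/m}$. Every oracle pair has mean difference $(1-\varepsilon)c/\sqrt m$. Hoeffding's inequality gives level $\alpha$ and $\beta_m^*\ge1-e^{-4}$.

At this configuration, any credal test takes at most $n/r$ observations in expectation from some source $j>1$. Replacing $P_j$ by $P_1$ produces a null configuration. By the chain rule, the Kullback–Leibler divergence of the original law of the observations from this null law is at most
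$$-\frac n{2r}\log\Big(1-\frac{4c^2}m\Big)\le\frac{4c^2n}{rm}.$$
Pinsker's inequality gives the claim. ∎

### B.5 Proof for Theorem 5

The idea is to subtract an unbiased estimate of the right-hand side of Lemma 6.

**Construction.** Keep Steps 1, 3 and 4. In Step 2, never reject, and let $\hat w$ minimise $|\hat P_wf|$ over $W$. Let $A$ be a constant, chosen below. For $y\in\mathbb R^K$ with $\sum_jy_j=0$, write
$$y^+=\sum_{j\le\ell}y_j,\qquad y^\circ=y-y^+\hat w\in T.$$

A *row* $x=(x_1,\dots,x_K)$ consists of one observation from each source. Express $f$ in an orthonormal basis of $T$, and define $\operatorname{cof}(x)\in\mathbb R^K$ by
$$y^\top\operatorname{cof}(x)=\det\begin{pmatrix}y_1&\cdots&y_K\\1&\cdots&1\\f(x_1)&\cdots&f(x_K)\end{pmatrix}\qquad(y\in\mathbb R^K).$$
Its entries sum to zero. By multilinearity, its mean $\bar c$ is obtained by replacing $f(x_j)$ with $P_jf$. Consequently,
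$$w\in W\text{ and }P_wf=0\quad\Longrightarrow\quad\bar c=\bar c^+w,\tag{5}$$
since the determinant then vanishes whenever $y\perp w$. Let $D$ be the value of $\bar c^+$ with $\hat P_j$ in place of $P_j$.

Draw $n_e$ fresh rows $x^1,\dots,x^{n_e}$ and form
$$\Omega_t=\frac1{Dn_e}\sum_{i\le t}\operatorname{cof}(x^i).$$
Stop at time $n_e$, or as soon as some possible next row would violate
$$-\delta\le\Omega_t^+\le1,\qquad|\Omega_t^\circ|\le A/\sqrt m.$$
Call the stopped value $\Omega$, and set $\Omega=0$ if $D=0$.

Let $\tau$ be the first $t\ge0$ with $\|B_t\|>\delta\sqrt m/A-L$, or $N$ if there is none. The increments of $B_t$ have norm at most $L$, so $|B_\tau(\Omega^\circ)|\le\delta$. Define
$$\psi_0=\alpha+(1-\varepsilon)\mathbf 1\{|M_0-\alpha|\le\delta\}\Big[\Omega^+(M_\tau-M_0)-(1-\varepsilon)B_\tau(\Omega^\circ)\Big].$$
When the indicator is one, the bracket lies in $[-\alpha-2\delta,\,1-\alpha+2\delta]$. Hence $\psi_0\in[3\delta,1]$.

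Finally, draw $\lfloor n_e/2\rfloor$ fresh pairs of rows $(x,x')$. For each, compute
$$\Upsilon=\det\big[1+\langle\Phi(x_i),\Phi(x_j')\rangle\big]_{i,j\le K},\qquad|\Upsilon|\le2^K.$$
By independence, $\mathbb E\Upsilon$ is the Gram determinant of the vectors $(1,P_j\Phi)$. It is nonnegative, and it vanishes exactly when the sources are linearly dependent. Starting from $\psi_0$, add the terms $m^{-2/3}\Upsilon$ one at a time. Stop when they run out or the current value is within $2^Km^{-2/3}$ of $0$ or $1$. Reject with probability equal to the resulting value $\psi\in[0,1]$.

**Exactness.** Wald's identity gives $\mathbb E\psi\ge\mathbb E\psi_0$, with equality under $H_0$. Assume $H_0$ and condition on the two pilots. By (5) and Wald's identity, $\mathbb E\Omega$ is a multiple of $w_0$. Therefore
$$\mathbb E\Omega^\circ=(\mathbb E\Omega^+)(w_0-\hat w).$$
Since $\Omega$ is independent of the pairs and their labels, Lemma 6 gives $\mathbb E\psi_0=\alpha$.

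**Power.** By compactness, it suffices to consider sequences converging to some $\mathbf P^\infty\in\mathcal K$.

Suppose that the limit is linearly independent. The final walk starts at $3\delta$ or above, has positive total drift of order $m^{1/3}$, and deviates from its mean path by $O_p(m^{-1/6})$. Hence $\psi\to1$ in probability.

Otherwise the limit is a transversal null, and $w_0$ is relatively interior to $W$. By Lemma 7, $\hat P_{w_0}f$ and $P_{w_0}f$ tend to zero in probability, and the maps $v\mapsto\hat P_vf$ and $v\mapsto P_vf$ on $T$ tend to $\Sigma/2$. So, with probability tending to one, $\hat P_{\hat w}f=0$ and $P_{w^*}f=0$ for some $w^*\in W$, with both weights tending to $w_0$.

It follows that (R) holds in probability and that $|w^*-\hat w|=O_p(m^{-1/2})$. Also, $D$ and $\bar c^+$ have a common limit of absolute value $\sqrt{\ell r}\det(\Sigma/2)$. By (1) and compactness, the least eigenvalue of $\Sigma$ is bounded below over all such limits in $\mathcal K$. The constants in these estimates therefore depend only on $\mathcal K$ and $\varepsilon$.

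By (5), the unstopped walk $\Omega_t^\circ$ has conditional mean $(t/n_e)(\bar c^+/D)(w^*-\hat w)$, and its steps are $O(1/m)$. Kolmogorov's inequality now gives an $A=A(\mathcal K,\varepsilon)$ such that, with probability at least $1-\varepsilon-o(1)$,
$$\max_t|\Omega_t^\circ|\le\frac A{2\sqrt m},\qquad\max_t\Big|\Omega^+_t-\frac t{n_e}\Big|=o(1).$$
On this event $\Omega^+=1-o(1)$. Given the two pilots, the event is independent of the pairs and their labels.

For a swap test $G=\alpha$. Proposition 10(b) and (c) thus show that on this event
$$\psi_0=\varepsilon\alpha+(1-\varepsilon)F+o_p(1).$$
As $\psi_0\ge0$ always, Proposition 10(a) gives $\mathbb E\psi\ge(1-\varepsilon)^2\beta_m^*-o(1)$. ∎
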